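# Sharp Free Lunch Theorems in Algorithmic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** No Free Lunch and famine theorems show that an algorithm cannot beat blind search without information about its target. We prove the converse and determine how much success a given amount of information guarantees. Consider non-repeating search for a target of density $p$. If the entropy of the target falls short of its maximum by a fraction $\delta$, greedy search has linearly discounted probability of success at least $p+p(1-p)\delta^2$, which is asymptotically best possible. For every code, a single algorithm attains, on each individual target, the best guarantee that the target's description length allows. It does so for all nonincreasing discounts at once, up to errors that vanish as the target grows, however sparse it is. We also find the sharp threshold for success on the final query. Finally, for objective functions with a fixed finite range, No Free Lunch holds approximately if and only if the prior is within relative entropy $o(n)$ of a permutation-invariant one, where $n$ is the size of the search space.

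## 1 INTRODUCTION

The algorithmic search framework explains learning through dependence between a target and the information available to an algorithm (Montañez, 2017). Sam et al. (2020) showed that its impossibility results hold for every decomposable probability-of-success metric: performance is conserved, favorable problems are rare, and success is bounded above in terms of information. These results give necessary conditions. They do not say whether information is enough for success, or whether every rare family of problems is the forte of some algorithm.

Without feedback, the answer is no. If the target is a random block of a known partition into equal blocks, it can be described very briefly, yet every element is equally likely to belong to it.

We show that the answer is yes once the algorithm can tell whether a query succeeded, and we determine the size of the guaranteed advantage. The main result, Theorems 5.2 and 5.3, describes the entire worst-case course of a search in terms of the description length of the target. Sharp values for individual metrics follow from it.

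## 2 RELATED WORK

Wolpert and Macready (1997) proved that all non-repeating algorithms perform equally well on a uniformly random function. Schumacher et al. (2001) and Igel and Toussaint (2004) showed that this holds for all performance measures exactly when the prior is invariant under permutations of the search space. For other priors, their theorems provide some measure under which two algorithms differ by some amount. A fixed natural measure may show no difference at all (Griffiths and Orponen, 2005). English (2004) observed that deterministic search preserves the relative entropy to the nearest invariant prior. Our identity (4.2) is a form of this observation.

Streeter (2003) and Everitt et al. (2014) proved that a free lunch exists under the universal prior. Everitt et al. also bounded its size, and showed that every computable deterministic optimizer behaves worst on some function with a very short description. Droste et al. (2002) showed that a single optimum can be hidden from a randomized algorithm at little cost in description length. Within the search framework, Williams et al. (2020) extended the upper bounds of Sam et al. to transfer learning.

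Collecting many target elements by membership queries is known as active search (Garnett et al., 2012). Greedy and other efficient policies can be far from optimal for a particular prior (Jiang et al., 2018). Dughmi et al. (2026) study the cost of finding a single verified element.

Several of our tools are classical. Charging mistakes to information goes back to the halving algorithm (see Littlestone, 1988) and its Bayesian analogues (Haussler et al., 1994; Russo and Van Roy, 2016). Our hard instances use superposition coding (Cover, 1972) and soft covering (Wyner, 1975; Han and Verdú, 1993; Cuff, 2016).

### 2.1 Distinctions from Prior Work

The No Free Lunch results above either limit the advantage over blind search or show that it is nonzero. We give lower bounds on that advantage, for standard metrics and arbitrary priors or classes, together with matching constructions. To our knowledge these are the first sharp results of this kind.

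The usual halving argument credits a failed query with about $p$ nats of information. We show that the correct amount for small $p$ is about $p\ln(e/p)$. This extra logarithmic factor is what makes every constant fraction of compression useful for sparse targets.

## 3 BACKGROUND

### 3.1 The Search Framework

Let $\Omega$ have $n$ elements, and let $\tau_k$ be the set of its $k$-element subsets, where $1\le k<n$. Put $z=n-k$ and $p=k/n$. The target $T$ lies in $\tau_k$.

The information resource supplies initial information $F_0$ and evaluates each query by reporting whether it lies in $T$. We call the two outcomes a *hit* and a *miss*. Our positive results remain valid if evaluations reveal more.

As is standard for No Free Lunch theorems, algorithms never repeat a query. A deterministic algorithm is a decision tree, and a randomized algorithm is a mixture of such trees. The queries are $\omega_1,\dots,\omega_n$, and $Z_i=\mathbb 1\{\omega_i\in T\}$. We place no limit on computation.

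### 3.2 The General Probability of Success

For a probability vector $\alpha$, the general probability of success of Sam et al. (2020) is the decomposable metric
$$q_\alpha(t)=\sum_{i=1}^n\alpha_i\Pr(\omega_i\in t).$$
*Blind search*, which queries in uniformly random order, has $q_\alpha=p$.

A *discount* is a nonincreasing function $a:[0,1]\to[0,\infty)$ with integral $1$. It defines the weights $\alpha_i=\int_{(i-1)/n}^{i/n}a$. The expected per-query probability of success over $\mu n$ queries corresponds to $a=\mu^{-1}\mathbb 1_{[0,\mu]}$. The *linear discount* is $a(x)=2(1-x)$.

### 3.3 Dependence and Description Length

Logarithms are natural. We write $h$ for binary entropy and $d(\cdot\|\cdot)$ for binary relative entropy. With $L=\ln\binom nk$ and $\mathcal U$ uniform on $\tau_k$, define
$$D=I(T;F_0)+D_{\rm KL}(P_T\|\mathcal U)=L-H(T\mid F_0),\qquad \delta=D/L .$$
Thus $D$ is the information term of the Learning Under Dependence theorem, computed for the information available before the search begins.

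A *code length* is a function $\ell:\tau_k\to[0,\infty]$ with $\sum_te^{-\ell(t)}\le1$. Examples are $-\ln P(t)$ for a prior $P$, prefix Kolmogorov complexity in nats, and the function equal to $\ln|\mathcal T|$ on a class $\mathcal T$ and infinite elsewhere.

We also use
$$\Lambda(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y,\qquad \Lambda_0=\Lambda(k,z)=nh(p).$$
By Lemma 7.1, $\Lambda_0/L\to1$ as $k\to\infty$ with $k\le n/2$.

## 4 PRELIMINARIES

This section introduces greedy search and the curves that describe a search. The lemmata are proved in the Appendix.

### 4.1 Greedy Search

Fix a prior $P$ on $\tau_k$ and a deterministic algorithm, with $F_0$ constant. Just before query $i$, there are $n_i=n-i+1$ unqueried elements, of which $k_i$ lie in $T$ and $z_i$ do not. Let $r_i=k_i/n_i$, and let $\pi_i$ be the conditional probability that query $i$ hits. The $n$ answers determine $T$, so
$$P(T)=\prod_i\pi_i^{Z_i}(1-\pi_i)^{1-Z_i}.\tag{4.1}$$
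Under the uniform prior, $\pi_i=r_i$. Comparing the two products gives
$$D=\mathbb E\sum_i d(\pi_i\|r_i).\tag{4.2}$$
Direct calculation gives, for $i<n$,
$$r_{i+1}-r_i=(r_i-Z_i)/n_{i+1}.\tag{4.3}$$

*Greedy search* queries an unqueried element with the largest posterior probability of lying in $T$. These probabilities average to $r_i$, so greedy search has $\pi_i\ge r_i$ at every step. The total in (4.2) is the same for every algorithm, and for greedy search every deviation contributing to it is favorable.

**Lemma 4.1 (The Price of a Miss).** *Let $g(r)=h(r)/(1-r)$, let $n\ge3$ and $0<\varepsilon<1$, and let $\ell$ be a code length. Under any prior, greedy search satisfies, with probability at least $1-2\varepsilon$,*
$$(1-\varepsilon)\sum_{i:Z_i=0}g(r_i)\le \ell(T)+\Big(1+\frac{\ln n}{\varepsilon}\Big)\ln\frac1\varepsilon .$$

**Lemma 4.2 (Near Monotonicity of Density).** *Let $0<c<1$. Under any prior, with probability at least $1-4c^{-2}k^{-1/2}$, greedy search has $r_j\le r_i+pk^{-1/4}$ for all $i\le j$ with $n_j\ge cn$.*

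### 4.2 Residual Curves and Profiles

**Definition 4.3.** The *residual curve* of a run is the function $R:(0,1]\to[0,1]$, where $R(u)$ is the fraction of the target still unqueried at the $\lceil uz\rceil$-th miss. A *profile* is a nonincreasing function $s:[0,1]\to[0,1]$. Its *curve* and *cost* are
$$R_s(u)=(1-u)s(u),\qquad J(s)=\int_0^1\gamma(s(u))\,du,\qquad\text{where }\gamma(x)=\frac{\Lambda(kx,z)}{\Lambda_0}.$$

The function $1-R$ is the ROC curve of the query order. Blind search has $R(u)\approx1-u$, which corresponds to the profile $s=1$ of cost $1$. Perfect search has the profile $s=0$ of cost $0$. The function $\gamma$ depends only on $p$, and $\gamma(x)\to x$ as $p\to0$.

For a discount $a$ and a nonincreasing function $R$ with values in $[0,1]$, put
$$x_R(v)=p(1-v)+(1-p)\,\big|\{u:R(u)>v\}\big|,\qquad \Phi_a(R)=\int_0^1a(x_R(v))\,dv,$$
where $|\cdot|$ denotes Lebesgue measure.

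**Lemma 4.4 (Success from the Residual Curve).**

1. *A run with residual curve $R$ has $\sum_i\alpha_iZ_i=p\,\Phi_a(R)$.*
2. *If $R\le R'+\varepsilon$, then $\Phi_a(R)\ge\Phi_a(R')-\varepsilon a(0)$.*
3. $p\,\Phi_a(R)=1-(1-p)\int_0^1a\big((1-p)u+p(1-R(u))\big)\,du$.

## 5 RESULTS

We begin with an inequality valid for all $n$ and $k$, and then give the general law. All proofs are in the Appendix.

### 5.1 The Sufficiency of Dependence

**Theorem 5.1 (The Sufficiency of Dependence).** *Let $\alpha$ be given by the linear discount. For every joint distribution of $T$ and $F_0$,*
$$p+p(1-p)\,\delta^2\ \le\ \max_{\mathcal A}\ \mathbb E[q_\alpha(T)]\ \le\ p+\sqrt{2pD/n},$$
*and greedy search satisfies the lower bound. Moreover, if a class $\mathcal T$ makes up a proportion $e^{-b}$ of $\tau_k$, then some algorithm has $q_\alpha(t)\ge p+p(1-p)(b/L)^2$ for every $t\in\mathcal T$.*

Equivalently, the expected area under the ROC curve of greedy search is at least $(1+\delta^2)/2$. The last assertion is a converse to the Famine of Forte: every rare family of targets is favorable to some algorithm, whatever the family looks like.

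### 5.2 The Universal Free Lunch

Our main theorem needs no prior and refers to no particular metric.

**Theorem 5.2 (The Universal Free Lunch).** *For every $\varepsilon>0$ there is a $k_0$ with the following property. If $k_0\le k\le n/2$ and $\ell$ is a code length, then there is a randomized algorithm such that, for every $t\in\tau_k$, with probability at least $1-\varepsilon$ some profile $s$ satisfies*
$$J(s)\le\frac{\ell(t)}{\Lambda_0}+\varepsilon\qquad\text{and}\qquad R(u)\le R_s(u)+\varepsilon\ \text{ for all }u .$$

The algorithm is never appreciably worse than blind search, and it is better on every target that the code compresses by a constant fraction. Since $k_0$ does not depend on $n$, the target may be arbitrarily sparse. Randomization is necessary, because every deterministic algorithm has a target that it queries last.

### 5.3 The Hardest Classes

Every profile allowed by Theorem 5.2 can be forced.

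**Theorem 5.3 (The Hardest Classes).** *For every $\varepsilon>0$ there is a $k_0$ with the following property. If $k_0\le k\le n/2$ and $s$ is a profile, then there is a prior supported on at most $e^{(J(s)+\varepsilon)\Lambda_0}$ targets under which every algorithm, with probability at least $1-\varepsilon$, has*
$$R(u)\ge R_s(u)-\varepsilon\ \text{ for all }u .$$

Here and in the other hardness statements, the algorithm knows the prior and has no further initial information. Together, the two theorems identify $J(s)\Lambda_0$ as the description length needed to hold all algorithms to the curve $R_s$.

### 5.4 The Value of Information for Discounted Metrics

Define
$$G_a(\lambda)=\inf\{\Phi_a(R_s): s\text{ is a profile with }J(s)\le\lambda\}.$$

**Theorem 5.4 (The Value of Information).** *Let $\varepsilon$, $k$ and $n$ be as in Theorems 5.2 and 5.3.*

1. *For every target $t$ and every discount $a$, the algorithm of Theorem 5.2 has*
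$$q_\alpha(t)/p\ \ge\ G_a\big(\ell(t)/\Lambda_0+\varepsilon\big)-2\varepsilon a(0).$$
2. *For every discount $a$ and $\lambda\in[0,1]$, there is a prior supported on at most $e^{(\lambda+\varepsilon)\Lambda_0}$ targets under which every algorithm has*
$$\mathbb E[q_\alpha(T)]/p\ \le\ G_a(\lambda)+3\varepsilon a(0).$$
3. *If $a$ is convex and $\lambda\in[0,1]$, the infimum is attained by $s=\mathbb 1_{[0,\lambda]}$, and*
$$G_a(\lambda)=\int_0^\lambda a+\frac1p\int_\lambda^{\lambda+p(1-\lambda)}a .$$
4. *If $a=\mu^{-1}\mathbb 1_{[0,\mu]}$ with $0<\mu<1$, then $G_a(\lambda)=(1-v^*)/\mu$. Here $v^*$ is the largest $v\in[(1-\mu/p)_+,\,1-\mu]$ such that*
$$u_v\,\gamma\Big(\frac{v}{1-u_v}\Big)\le\lambda,\qquad\text{where } u_v=\frac{\mu-p(1-v)}{1-p}.$$

For the profile in part 3, our construction is a list of independently chosen uniform targets. Thus, among classes of a given exponential size, a random class is asymptotically hardest for all convex discounts at once. The linear discount gives $G_a(\lambda)=1+(1-p)(1-\lambda)^2$. Taking $\lambda$ just below $1-\delta$ shows that $\delta^2$ in Theorem 5.1 cannot be replaced by any larger function of $\delta$.

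In part 4, $v^*$ is the fraction of the target left undiscovered. It tends to $(1-\mu)\min(1,\lambda/\mu)$ as $p\to0$. For example, if a large sparse target compresses to a tenth of its full description, then querying half the space finds about 90% of it, and no larger figure can be guaranteed.

### 5.5 The Final Query

Sam et al. (2020) were motivated by the metric that puts all its weight on the final query. This metric is not given by a discount, and it has different extremal classes.

**Theorem 5.5 (The Final Query).** *Fix $0<p<\theta<1$ and $0<\mu<1$. Let $n\to\infty$ with $k/n\to p$ and $m/n\to\mu$, and let $\alpha_{m+1}=1$. Define*
$$\rho^*=\min_{0\le x\le\min(\mu,\,p/\theta)}\Big[x\,h(\theta)+(\mu-x)\,h\Big(\frac{p-x\theta}{1-x}\Big)\Big].$$

1. *If $\rho<\rho^*$, then every class of at most $e^{\rho n}$ targets admits an algorithm with $q_\alpha(t)\ge\theta-o(1)$ for all its members.*
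2. *If $\rho>\rho^*$, then under some prior supported on at most $e^{\rho n}$ targets, every algorithm has $\mathbb E[q_\alpha(T)]\le\theta+o(1)$.*

For a given prior, the strategy is to search greedily until some element has posterior probability at least $\theta$, and to save that element for last.

### 5.6 Stable No Free Lunch

We finally consider a random objective function $f:\Omega\to Y$, where $Y$ is finite and a query $\omega$ reveals $f(\omega)$. Let $P$ be the law of $f$, and let $P^{\rm sym}$ be its average over permutations of $\Omega$. The largest advantage over blind search is
$$A=\frac1n\max_{\mathcal A,\,y,\,m}\ \mathbb E\Big[\#\{i\le m:f(\omega_i)=y\}-\frac mn\,|f^{-1}(y)|\Big].$$

**Theorem 5.6 (Stable No Free Lunch).** *For every prior $P$,*
$$2A^2\ \le\ \frac{D_{\rm KL}(P\|P^{\rm sym})}{n}\ \le\ |Y|\Big(5\sqrt A+\frac{\ln(n+1)}n\Big).$$

For fixed $Y$, it follows that $A\to0$ if and only if $D_{\rm KL}(P\|P^{\rm sym})=o(n)$. This is an approximate form of the theorem of Igel and Toussaint (2004) that uses only the expected per-query probability of success.

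## 6 CONCLUSION

When success can be verified, information about a target guarantees an advantage over blind search. We have determined that advantage asymptotically for every discount, and at fixed target density for the final query.

Some questions remain. We have not found the sharp value for arbitrary non-monotone weights $\alpha$. Our error terms are additive fractions of the target and of the search space, so they do not resolve finer quantities such as the time of the first hit. The algorithm of Theorem 5.2 comes from a minimax argument, and it would be useful to know for which codes it can be made efficient.

## 7 APPENDIX

We use the minimax theorem for finite games in the form of Yao (1977). If every prior on a class of targets admits an algorithm with expected payoff at least $c$, then one randomized algorithm has expected payoff at least $c$ on every target in the class.

### 7.1 Lemmata

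**Lemma 7.1 (Entropy Estimates).** *For nonnegative integers $x,y$,*
$$0\le\Lambda(x,y)-\ln\binom{x+y}x\le\ln(x+y+1).$$
*For real $x,x'\ge0$, we have $|\Lambda(x,z)-\Lambda(x',z)|\le\Lambda(|x-x'|,z)$. If $k\le n/2$, then*
$$x\le\gamma(x)\le x\big(2+\ln(1/x)\big)\ \text{ for }0<x\le1,\qquad \ln(n+1)\le\frac{2+\ln k}{k}\,\Lambda_0 .$$

*Proof.* The first statement is the standard entropy estimate for binomial coefficients. The function
$$\Lambda(x,y)=y\ln(1+x/y)+x\ln(1+y/x)$$
is homogeneous of degree one, is increasing and concave in each variable, and vanishes at $x=0$. It is therefore subadditive in $x$, which gives the second statement. Concavity also gives $\gamma(x)\ge x$.

The same formula gives $\Lambda(kx,z)\le kx\,(1+\ln(1/x)+\ln(n/k))$. The remaining bounds follow from $\Lambda_0\ge k\ln(n/k)$, from $\Lambda_0\ge\Lambda(k,k)\ge k$, and from $\ln(n+1)\le1+\ln k+\ln(n/k)$. ∎

A *transcript* is a pair of disjoint sets, recording the hits and the misses. The next lemma is a soft covering bound that holds for all adaptive algorithms at once.

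**Lemma 7.2 (Soft Covering).** *Let $U$ be a random subset of a set of at most $n$ elements, and let $V$ be a finitely valued random variable. For a transcript $c$, let $w(c)$ be the probability that $U$ is consistent with $c$, and let $w_v(c)$ be this probability given $V=v$.*

*For $\rho\ge0$ and $\beta>0$, there is a list of $N=\lceil4ne^\rho/\beta^2\rceil$ values of $V$ with the following property. Suppose that a deterministic algorithm querying $U$ stops with a transcript $C$ such that*
$$\Pr\big(w_V(C)>e^\rho w(C)\big)\le\beta .$$
*If $V$ is instead drawn uniformly from the list, keeping the law of $U$ given $V$, then the law of $C$ changes by at most $2\beta$ in total variation.*

*Proof.* Draw $v_1,\dots,v_N$ independently from the law of $V$. For each $c$ with $w(c)>0$, put
$$X_j=\frac{w_{v_j}(c)}{w(c)}\,\mathbb 1\{w_{v_j}(c)\le e^\rho w(c)\}.$$
Its mean $m_c$ is at most $1$, and its second moment is at most $e^\rho$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
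$$\Pr\Big(\frac1N\sum_jX_j<m_c-\beta\Big)\le e^{-N\beta^2e^{-\rho}/2}<3^{-n}.$$
There are at most $3^n$ transcripts. Hence some list has $N^{-1}\sum_jw_{v_j}(c)\ge w(c)(m_c-\beta)$ for all such $c$.

An algorithm reaches a leaf exactly when $U$ is consistent with the transcript of that leaf. Summing over leaves, the total variation distance is at most
$$\sum_cw(c)(1-m_c+\beta)=\Pr\big(w_V(C)>e^\rho w(C)\big)+\beta\le2\beta.\qquad∎$$

**Proof of Lemma 4.1.** Put $\eta=\varepsilon/\ln n$, and for $0\le r<1$ let
$$g_\eta(r)=\frac1\eta\ln\frac{1-r^{1+\eta}}{(1-r)^{1+\eta}}.$$
The function $\pi\mapsto\pi^{1+\eta}+(1-\pi)^{1+\eta}e^{\eta g_\eta(r)}$ is convex and equals $1$ at $\pi=r$ and at $\pi=1$. It is therefore at most $1$ on $[r,1]$. Greedy search has $\pi_i\in[r_i,1]$, so (4.1) and successive conditioning give
$$\mathbb E\Big[P(T)^\eta\exp\Big(\eta\sum_{i:Z_i=0}g_\eta(r_i)\Big)\Big]\le1 .$$
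Steps with $r_i=1$ contribute a factor of $1$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$\sum_{i:Z_i=0}g_\eta(r_i)\le-\ln P(T)+\eta^{-1}\ln(1/\varepsilon).$$
Also $\mathbb E[e^{-\ell(T)}/P(T)]\le1$, so, as in Barron (1985),
$$\Pr\big(-\ln P(T)>\ell(T)+\ln(1/\varepsilon)\big)\le\varepsilon.\tag{7.1}$$

It remains to show that $g_\eta(r)\ge(1-\varepsilon)g(r)$ when $r=0$ or $1/n\le r<1$. Both sides vanish at $0$. Otherwise,
$$g(r)=\ln\frac1{1-r}+\frac{r\ln(1/r)}{1-r},\qquad g_\eta(r)=\ln\frac1{1-r}+\frac{\ln(1+y)}\eta,\qquad y=\frac{r(1-r^\eta)}{1-r}.$$
Since $\eta\ln(1/r)\le\varepsilon$, we have
$$(1-\varepsilon/2)\,\eta\ln(1/r)\le1-r^\eta\le\eta\ln(1/r).$$
The upper bound and $r\ln(1/r)\le1-r$ give $y\le\eta\le\varepsilon$, so $\ln(1+y)\ge(1-\varepsilon/2)y$. The lower bound and $(1-\varepsilon/2)^2\ge1-\varepsilon$ finish the proof. ∎

**Proof of Lemma 4.2.** Let $M_j=\sum_{i<j}(\pi_i-Z_i)/n_{i+1}$, which is a martingale. By (4.3) and $\pi_i\ge r_i$, we have $r_j-r_i\le M_j-M_i$ for $i\le j$. Since $\mathbb E\sum_i\pi_i=k$,
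$$\mathbb EM_j^2\le\frac{k}{(cn)^2}=\frac{p^2}{c^2k}\qquad\text{whenever }n_j\ge cn .$$
Apply Doob's maximal inequality at level $pk^{-1/4}/2$. ∎

**Proof of Lemma 4.4.** (1) Suppose that query $i$ hits when $j$ target elements remain. For $v\in[(j-1)/k,\,j/k)$, the number of earlier misses is $z\,|\{R>v\}|$. On this interval, $x_R$ has slope $-p$ and ranges over $((i-1)/n,\,i/n]$. The interval thus contributes $\alpha_i/p$ to $\Phi_a(R)$.

(2) For $v\ge\varepsilon$ we have $x_R(v)\le x_{R'}(v-\varepsilon)$. Integrate, using that $a$ is nonincreasing and $0\le a\le a(0)$.

(3) Complete the graph of $1-R$ to a monotone path from $(0,0)$ to $(1,1)$, with coordinates $(u,1-v)$. Parametrize the path by $x=(1-p)u+p(1-v)$, and integrate $a(x)$ against $dx=(1-p)\,du+p\,d(1-v)$. ∎

### 7.2 Proofs of Theorems

**Proof of Theorem 5.1.** By conditioning on $F_0$ and using Jensen's inequality, we may assume that $F_0$ is constant. It suffices to consider deterministic algorithms.

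Score each pair of a target element and a non-target element by $+1$ if the target element is queried first, and by $-1$ otherwise. Let $\Gamma$ be the expected total score. The weights are $\alpha_i=(2n-2i+1)/n^2$, and $\sum_i(n-i)Z_i$ equals $\binom k2$ plus the number of pairs scoring $+1$. Hence
$$\mathbb E[q_\alpha(T)]=p+\Gamma/n^2 .$$
Scoring each pair when its first member is queried gives
$$\Gamma=\mathbb E\sum_i\big(\pi_iz_i-(1-\pi_i)k_i\big)=\mathbb E\sum_in_i(\pi_i-r_i).$$

*Upper bound.* For $\pi>r$ we have $d(\pi\|r)\ge(\pi-r)^2/(2\pi)$. The Cauchy–Schwarz inequality, (4.2) and $\mathbb E\sum_i\pi_i=k$ give $\Gamma\le n\sqrt{2kD}$, as required.

*Lower bound.* For greedy search, write $\pi_i=\beta_i+(1-\beta_i)r_i$ with $\beta_i\in[0,1]$. Only steps with $k_iz_i>0$ contribute to $\Gamma$ or $D$, and we sum over these. By convexity of $d$,
$$\Gamma=\mathbb E\sum_i\beta_iz_i,\qquad D\le\mathbb E\sum_i\beta_i\ln(n_i/k_i).\tag{7.2}$$
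In particular $\Gamma\ge0$, which settles the case $\delta=0$.

Fix $\xi>0$. For arbitrary integers $k,z\ge1$, with $n=k+z$ and $L=\ln\binom nk$, define
$$x=\frac{\xi L}{kz},\qquad \chi(x)=2x-1+(1-x)_+^2,\qquad W(k,z)=kz\,\chi(x).$$
Put $W=0$ if $kz=0$. We have $\chi(x)=x^2$ for $x\le1$, and $\chi(x)/x^2$ is nonincreasing. Also, $x$ is nonincreasing in $k$, because $L/k$ is the average of $\ln(1+z/j)$ over $1\le j\le k$. By symmetry, $x$ is nonincreasing in $z$.

We claim that, for $\beta\in[0,1]$ and $\pi=\beta+(1-\beta)k/n$,
$$W(k,z)\ge\beta\big(2\xi\ln(n/k)-z\big)+\pi W(k-1,z)+(1-\pi)W(k,z-1).\tag{7.3}$$
The right side is affine in $\beta$, so it suffices to check the endpoints.

For $\beta=1$, write $W=2\xi L-kz+kz(1-x)_+^2$. Passing from $k-1$ to $k$ increases $L$ by $\ln(n/k)$, increases $kz$ by $z$, and does not decrease the last term. This proves (7.3) for $\beta=1$.

For $\beta=0$, put $\Psi=L^2/(kz)$, with $\Psi=0$ if $kz=0$. Then $W=\xi^2\Psi\,\chi(x)/x^2$. By the monotonicity properties above, it suffices to prove
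$$\frac kn\Psi(k-1,z)+\frac zn\Psi(k,z-1)\le\Psi(k,z).\tag{7.4}$$
Let $e_1=L-k\ln(n/k)$ and $e_2=L-z\ln(n/z)$. From $(n/k)^k\le\binom nk\le n^k/k!$ and $k^k/k!\le e^{k-1}$, we get $0\le e_1\le k-1$. For $k\ge2$, the first term of (7.4), multiplied by $nkz$, is
$$\frac{((k-1)L+e_1)^2}{k-1}\le(k-1)L^2+(2L+1)e_1 .$$
For $k=1$, both the term and this bound are zero. The second term is bounded symmetrically.

Now $e_1+e_2=L-\Delta$, where $\Delta=\Lambda(k,z)-L$. The standard Stirling bound $\binom nk\le\sqrt{n/(6kz)}\,e^{\Lambda(k,z)}$ gives $\Delta\ge\frac12\ln3>\frac12$. So $nkz$ times the left side of (7.4) is at most
$$(n-2)L^2+(2L+1)(L-\tfrac12)\le nL^2 .$$
This proves (7.4), and hence (7.3).

Summing (7.3) along the search and using (7.2) yields $\Gamma\ge2\xi D-W(k,z)$. Choose $\xi=\delta kz/L$, so that $x=\delta$ at the initial state. We obtain $\Gamma\ge kz\,\delta^2$, which is the lower bound.

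Finally, every prior on $\mathcal T$ has $D\ge b$, so the last assertion follows by minimax. ∎

In the next two proofs, $o(\cdot)$ refers to $k\to\infty$ with $\varepsilon$ fixed. It is uniform in $n\ge2k$ and in all other data. By Lemma 7.1, $\ln(n+1)=o(\Lambda_0)$, and changing $x$ by $o(k)$ changes $\Lambda(x,z)$ by $o(\Lambda_0)$.

**Proof of Theorem 5.2.** By minimax, with the indicator of the stated event as payoff, it suffices to show that greedy search achieves this event with probability at least $1-\varepsilon$ under each prior.

For $u\in(0,1]$, let $i$ be the time of the $\lceil uz\rceil$-th miss, and put
$$\sigma(u)=\frac zk\cdot\frac{k_i}{z_i}=\frac zk\cdot\frac{r_i}{1-r_i},\qquad s(u)=\min\Big(1,\ \min_{0<u'\le u}\sigma(u')\Big).$$
With $s(0)=1$, the function $s$ is a profile. Homogeneity gives $g(r_i)=\Lambda(k_i,z_i)/z_i=\Lambda(k\sigma(u),z)/z$. Therefore
$$\sum_{i:Z_i=0}g(r_i)=\int_0^1\Lambda(k\sigma(u),z)\,du\ge J(s)\Lambda_0 .$$
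Since $J(s)\le1$, Lemma 4.1 gives $J(s)\le\ell(T)/\Lambda_0+\varepsilon+o(1)$ with probability at least $1-2\varepsilon$.

For $u\le1-\varepsilon$, we have $n_i\ge z_i\ge(1-u)z\ge\varepsilon n/2$. Apply Lemma 4.2 with $c=\varepsilon/2$, recalling that $r_1=p\le1/2$. The map $r\mapsto r/(1-r)$ is increasing and $9$-Lipschitz on $[0,2/3]$. So with probability $1-o(1)$ we have $\sigma(u)\le s(u)+9k^{-1/4}$ for all $u\le1-\varepsilon$. On this event,
$$R(u)=\sigma(u)\,z_i/z\le(1-u)s(u)+o(1)\qquad\text{for }u\le1-\varepsilon .$$
For larger $u$, we have $R(u)\le R(1-\varepsilon)\le\varepsilon+o(1)$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

**Proof of Theorem 5.3.** We build the target from layers, each of which stays hidden until a prescribed number of misses. Fix an integer $M>2/\varepsilon$ with $M\ge2$. For $1\le i\le M$, put $u_i=i/M$ and $b_i=\lceil u_iz\rceil$. Put $\kappa_i=\lfloor k\,s((i-1)/M)\rfloor$ for $i<M$, and $\kappa_M=0$.

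*Uniform labelings.* If elements are labeled uniformly at random with fixed label counts, every algorithm meets the labels in uniformly random order. Suppose there are $z$ non-target elements and a group of $\kappa\le k$ target elements. The number of the latter that are unqueried at the $b$-th miss is beta-binomial, with
$$\text{mean }\ \frac{\kappa(z+1-b)}{z+1}\qquad\text{and variance at most }\ \frac{\kappa(z+1+\kappa)}{4(z+2)}\le\frac k2 .\tag{7.5}$$
It lies within $k^{3/4}$ of its mean except with probability at most $k^{-1/2}/2$.

*The layers.* We use downward induction on $i$. For every set $X$ of size $z+\kappa_i$, we construct a law $P_i^X$ on its $\kappa_i$-subsets with the following property.

> $(*)$ For every deterministic algorithm, the laws of the transcript up to the $b_i$-th miss under $P_i^X$ and under the uniform law differ by at most $2(M-i)k^{-1/2}$ in total variation.

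For $i=M$, the subset is empty and $(*)$ is trivial. Let $i<M$. Let $U$ be a uniform $\kappa_i$-subset of $X$, and let $V$ be a uniform subset of $U$ of size $\kappa_i-\kappa_{i+1}$.

Run any deterministic algorithm on $U$ until its $b_i$-th miss, obtaining a transcript $C$. Let $x$ and $x'$ count the unqueried elements of $U$ and of $U\setminus V$, and put $y=z-b_i$. In the notation of Lemma 7.2,
$$w(C)=\binom{x+y}{y}\Big/\binom{\kappa_i+z}{z},\qquad w_V(C)=\binom{x'+y}{y}\Big/\binom{\kappa_{i+1}+z}{z}.$$
By (7.5), except with probability at most $k^{-1/2}$,
$$x=(1-u_i)\kappa_i+o(k),\qquad x'=(1-u_i)\kappa_{i+1}+o(k).$$
Also $y/z=1-u_i+o(1)$ and $1-u_i\ge1/M$. Homogeneity then gives
$$\Lambda(x,y)=\frac yz\,\Lambda\Big(\frac{xz}y,\,z\Big)=(1-u_i)\Lambda(\kappa_i,z)+o(\Lambda_0),$$
and likewise for $x'$. On this event, $\ln(w_V(C)/w(C))\le\rho_i$, for a number
$$\rho_i=u_i\big[\Lambda(\kappa_i,z)-\Lambda(\kappa_{i+1},z)\big]+o(\Lambda_0)$$
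that is nonnegative and independent of the algorithm.

Lemma 7.2, with $\beta=k^{-1/2}$, provides a list of $e^{\rho_i+o(\Lambda_0)}$ values of $V$. Define $P_i^X$ by drawing $V$ uniformly from this list and adjoining a set drawn from $P_{i+1}^{X\setminus V}$.

To verify $(*)$, condition on $V$. An algorithm on $X$ then induces an algorithm on $X\setminus V$ with the same misses. Since $b_i\le b_{i+1}$, replacing $P_{i+1}^{X\setminus V}$ by the uniform law changes the law of the transcript by at most $2(M-i-1)k^{-1/2}$. By Lemma 7.2, then replacing the list by a uniform $V$ changes it by at most $2k^{-1/2}$. This proves $(*)$.

*The prior.* Fix a set $V_0$ of $k-\kappa_1$ elements. Let $T$ be its union with a set drawn from $P_1^{\Omega\setminus V_0}$. Then $T$ is a disjoint union of layers $V_0,V_1,\dots,V_{M-1}$. By summation by parts and the monotonicity of $\gamma\circ s$, the logarithm of the support size is at most
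$$\sum_{i<M}\rho_i+o(\Lambda_0)=\frac1M\sum_{i<M}\Lambda(\kappa_i,z)+o(\Lambda_0)\le\Big(J(s)+\frac1M+o(1)\Big)\Lambda_0 .$$

Given $V_0,\dots,V_{i-1}$, the rest of $T$ has law $P_i^X$, where $X$ is the complement of those layers. By $(*)$ and (7.5), every algorithm satisfies, with probability $1-o(1)$,
$$R(u_i)\ge(1-u_i)\,s\big((i-1)/M\big)-o(1)\qquad\text{for all }i<M .$$
For $u\in((i-1)/M,\,i/M]$ with $i<M$, monotonicity of $R$ and $s$ gives $R(u)\ge R_s(u)-1/M-o(1)$. For $u>1-1/M$, we have $R_s(u)\le1/M$, so the same bound holds. ∎

**Proof of Theorem 5.4.** Part 1 follows from Theorem 5.2, Lemma 4.4(1, 2), and $0\le\Phi_a\le a(0)$. For part 2, choose $s$ with $J(s)\le\lambda$ and $\Phi_a(R_s)\le G_a(\lambda)+\varepsilon a(0)$, and apply Theorem 5.3 in the same way.

For part 3, let $B(u)=a(u)-a(u+p(1-u))$. This function is nonnegative and nonincreasing, because $a$ is convex and nonincreasing. By convexity, the integrand in Lemma 4.4(3) satisfies
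$$a\big(u+p(1-u)(1-s(u))\big)\le a\big(u+p(1-u)\big)+s(u)B(u).$$
Since $\int s\le J(s)\le\lambda$ and $0\le s\le1$, we have $\int sB\le\int_0^\lambda B$. Equality holds throughout for $s=\mathbb 1_{[0,\lambda]}$, which is therefore optimal. For this profile, $|\{R_s>v\}|=\min(\lambda,1-v)$. Substituting into the definition of $\Phi_a$ gives the formula.

For part 4, note that $\mu\,\Phi_a(R)=1-|\{v:x_R(v)>\mu\}|$, and that $x_R(v)>\mu$ exactly when $|\{R>v\}|>u_v$. The left endpoint of the stated interval satisfies the constraint, so $v^*$ exists.

Suppose that $J(s)\le\lambda$ and $x_{R_s}(v)>\mu$. If $u_v<0$, then $v<1-\mu/p\le v^*$. Otherwise $R_s(u_v)>v$, so $s\ge v/(1-u_v)$ on $[0,u_v]$. This forces $v\le1-u_v$, which is equivalent to $v\le1-\mu$, and it forces $u_v\gamma(v/(1-u_v))\le\lambda$. So $v\le v^*$ in both cases, and $\mu\,\Phi_a(R_s)\ge1-v^*$.

Conversely, take $s$ equal to $v^*/(1-u_{v^*})$ on $[0,u_{v^*}]$ and zero afterwards. It has cost at most $\lambda$, and $x_{R_s}(v)>\mu$ for every $v<v^*$. ∎

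**Proof of Theorem 5.5.** *Part 1.* By minimax, we may fix a prior $P$ on the class. Follow greedy search until the first $i\le m$ with $\pi_i\ge\theta$. Withhold that element, query arbitrary others, and query it at step $m+1$. It suffices to show that such an $i$ exists with probability $1-o(1)$, uniformly in $P$.

For uninterrupted greedy search, put $r=\min_{i\le m+1}r_i$. With probability $1-o(1)$,
$$r_{m+1}=r+o(1),\qquad \sum_{i\le m}\pi_i=k-(n-m)r_{m+1}+o(n),\qquad \sum_{i\le m}h(\pi_i)\le\rho n+o(n).\tag{7.6}$$
The first statement follows from Lemma 4.2. The second is Chebyshev's inequality for the martingale $\sum(Z_i-\pi_i)$. For the third, the negative logarithm of the $i$-th factor in (4.1) is nonnegative, with conditional mean $h(\pi_i)$ and bounded conditional variance. Chebyshev's inequality gives $\sum_{i\le m}h(\pi_i)\le-\ln P(T)+o(n)$, and (7.1) applies.

Suppose that (7.6) holds and that $\pi_i<\theta$ for all $i\le m$. Write $\pi_i=y_i\theta+(1-y_i)r$ with $y_i\in[0,1]$, and put $x=n^{-1}\sum_{i\le m}y_i$. Then (7.6) and the concavity of $h$ give
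$$x\theta+(1-x)r=p+o(1),\qquad x\,h(\theta)+(\mu-x)h(r)\le\rho+o(1).$$
Any limit point of $(x,r)$ as $n\to\infty$ would show that $\rho^*\le\rho$. So for large $n$, (7.6) implies that some $\pi_i\ge\theta$.

*Part 2.* We first choose $x\in[0,p/\theta)$ such that, with $r=(p-x\theta)/(1-x)\in(0,p]$,
$$\rho_1:=\max_{0\le y\le\min(x,\mu)}\big[y\,h(\theta)+(\mu-y)h(r)\big]<\rho .$$
Let $x_0$ attain $\rho^*$, with corresponding density $r_0$. If $h(r_0)\le h(\theta)$, take $x=x_0$, decreasing it slightly if $x_0=p/\theta$. Otherwise $\rho^*\ge\mu h(\theta)$, and we take $x$ so close to $p/\theta$ that $h(r)\le h(\theta)$.

Let $Q$ be the law of a set $U$ whose elements are included independently. We include $\lfloor xn\rfloor$ fixed elements with probability $\theta$ each, and the rest with a common probability $r+o(1)$ chosen so that $\mathbb E|U|=k$. The local limit theorem gives $Q(|U|=k)\ge cn^{-1/2}$ for a constant $c>0$. Let $P$ be $Q$ conditioned on $|U|=k$. The estimates below are uniform over deterministic algorithms.

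Condition, under $Q$, on the first $m$ answers. Let $\theta'\le\theta$ be the inclusion probability of the final query. Let $j$ be $k$ minus the number of hits so far, and let $\varphi$ be the mass function of the number of elements of $U$ among the other $n-m-1$ points. This count has an independent binomial summand with linearly many trials and parameter bounded away from $0$ and $1$. The local limit theorem therefore gives $\sup_j|\varphi(j)-\varphi(j-1)|=o(n^{-1/2})$.

The conditional probability that $|U|=k$ is $\theta'\varphi(j-1)+(1-\theta')\varphi(j)$, where the first term corresponds to a final hit. Averaging gives
$$Q(Z_{m+1}=1,\ |U|=k)\le\theta\,Q(|U|=k)+o(n^{-1/2}).$$
Thus the final query succeeds with probability at most $\theta+o(1)$ under $P$.

It remains to reduce the support. Choose $\rho_1<\rho_2<\rho_3<\rho$, and let $C$ be the transcript of $m+1$ queries. Under $Q$, the quantity $-\ln Q(C)$ is a sum of bounded terms whose conditional means total at most $\rho_1n+o(n)$. By Azuma's inequality, the event $Q(C)<e^{-\rho_2n}$ has exponentially small probability under $Q$, and hence under $P$.

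At most $e^{\rho_2n}$ leaves $c$ have $Q(c)\ge e^{-\rho_2n}$. So the event $P(C)<e^{-\rho_3n}$ also has exponentially small probability under $P$. Apply Lemma 7.2 to $P$, with $V=U$, exponent $\rho_3n$ and $\beta=1/n$. For large $n$, it gives a prior supported on at most $e^{\rho n}$ targets, under which the probability of a final hit changes by at most $2/n$. ∎

**Proof of Theorem 5.6.** Let $N$ be the histogram of $f$, and write $K=D_{\rm KL}(P\|P^{\rm sym})$. The law $P^{\rm sym}$ is uniform given $N$, and it gives $N$ the same distribution as $P$ does. Hence $K=H(P^{\rm sym})-H(P)$.

*Left inequality.* Fix a deterministic algorithm. Let $\pi_i$ be the law of $f(\omega_i)$ given $N$ and the history, and let $r_i$ be the empirical distribution of the unqueried values. As in (4.2), $K=\mathbb E\sum_iD_{\rm KL}(\pi_i\|r_i)$.

Put $Z_i=\mathbb 1\{f(\omega_i)=y\}$. For $m<n$, identity (4.3) gives
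$$\sum_{i\le m}Z_i-m\,r_1(y)=\sum_{i\le m}\frac{n-m}{n-i}\big(Z_i-r_i(y)\big),$$
and for $m=n$ the left side is zero. By the Pinsker and Cauchy–Schwarz inequalities, its expectation is at most
$$\mathbb E\sum_i|\pi_i(y)-r_i(y)|\le\sqrt{nK/2}.$$
Thus $2A^2\le K/n$.

*Right inequality.* Run blind search. Before query $i$, let $\pi_{i,\omega}$ be the posterior law of $f(\omega)$ given the history alone. Let $\bar\pi_i$ be its average over unqueried $\omega$. The chain rule gives
$$H(P)=\sum_i\mathbb E\operatorname{avg}_\omega H(\pi_{i,\omega}).$$

The sequence of observed values has entropy $H(P^{\rm sym})$. Given $N$ and the earlier values, the next value is independent of the earlier query locations. Since conditioning reduces entropy,
$$H(P^{\rm sym})\le H(N)+\sum_i\mathbb EH(\bar\pi_i).$$
Put $e_{i,y}=\mathbb E\operatorname{avg}_\omega|\pi_{i,\omega}(y)-\bar\pi_i(y)|$. We have $H(N)\le|Y|\ln(n+1)$, and $|x\ln x-x'\ln x'|\le\sqrt{|x-x'|}$ on $[0,1]$. Jensen's inequality now gives
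$$K\le|Y|\ln(n+1)+\sum_{i,y}\sqrt{e_{i,y}} .$$

Consider the algorithm that makes $i-1$ blind queries and then queries the $\lfloor n_i/2\rfloor$ elements with the largest $\pi_{i,\omega}(y)$. The sum of the $j$ largest deviations $\pi_{i,\omega}(y)-\bar\pi_i(y)$ is concave in $j$ and vanishes at $j=0$ and $j=n_i$. Its maximum is half the sum of the absolute deviations. For $n_i\ge2$, its value at $j=\lfloor n_i/2\rfloor$ is at least a third of that maximum.

This algorithm therefore gains at least $n_ie_{i,y}/6$ expected hits over blind search, so $e_{i,y}\le6An/n_i$. The same bound holds when $n_i=1$, since then $e_{i,y}=0$. Finally, $\sum_i\sqrt{6An/n_i}\le5n\sqrt A$, which proves the theorem. ∎
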